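\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\TB}{\mathcal{T}_B}
\newcommand{\Tc}{\mathcal{T}_{car}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uQ}{\underline{Q}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Adversarial Robust Policies from One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

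\begin{document}
\maketitle

\begin{abstract}
An agent whose observations are attacked may have no optimal robust policy (ORP). Li et al.\ (2024) showed that a consistency assumption of policy (CAP) removes this difficulty: the Bellman optimal policy is then an ORP, and $Q^*$ is a fixed point of their consistent adversarial robust (CAR) operator. This work proves their theorem from the Bellman equation and one telescoping sum, with no operator inverses and no theory of strongest adversaries. The part that assumes CAP takes a few lines. For the part that does not, a one-step deviation shows that any ORP must attain the unattacked optimal value. This replaces an invalid step in the original argument and characterizes when an ORP exists. Three examples show that our readings of the policy class, of ties, and of ``the fixed point'' are needed for the theorem to be true. We also give short proofs of the two companion theorems on the Bellman infinity-error.
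\end{abstract}

\section{Introduction}

Small changes to the observations of a reinforcement learning agent can destroy its performance \citep{huang}. \citet{zhang} modeled such attacks by the state-adversarial Markov decision process (SA-MDP). They found that an optimal robust policy (ORP), one with the best worst-case return from every initial state, need not exist.

\citet{li24} obtained a positive result under the consistency assumption of policy (CAP), which says that admissible perturbations preserve the set of optimal actions. Their main theorem (Theorem~4.5 with Corollary~4.7 there) has two parts. Whenever an ORP exists, its adversarial $Q$ function is a fixed point of an operator $\Tc$. Under CAP, that function is $Q^*$, and a deterministic stationary ORP exists. Their proof imports two lemmas on adversarial Bellman equations and develops three more to invert a policy evaluation operator and show that the inverse is positive. It then compares two such inverses and treats the corollary separately.

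In this paper, we replace these steps by two observations. Under CAP, \emph{a greedy policy that breaks ties in a fixed order is unchanged by every adversary}, while any attacked competitor is just another policy of the original MDP. Without CAP, \emph{an ORP must do as well as a policy that takes its first action blindly}. Its largest loss $\Delta$ relative to $V^*$ therefore satisfies $\Delta\le\gamma\Delta$, and so vanishes.

Our contributions are as follows.
\begin{itemize}
\item[(\textbf{1}).] We prove both parts of the theorem and its corollary, against all randomized history-dependent policies. The complete proof is Appendix~\ref{app:main}. Its only external input is the classical Bellman optimality equation.
\item[(\textbf{2}).] We determine the scope of the statement. Its first part is false if only stationary policies compete or if ties are broken arbitrarily, and the fixed point need not be unique even under CAP. The proof also gives a necessary and sufficient condition for an ORP.
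\item[(\textbf{3}).] Independently of the main proof, we shorten the results of \citet{li24} on the $L^\infty$-norm and weaken the hypotheses of their stability theorem.
\end{itemize}

\section{Related Work}

\textbf{Optimal policies under state adversaries.}
\citet{zhang} noted that a fixed policy and a fixed adversary merge into a single policy, an idea we use throughout. Their Theorem~5 bounds the loss under attack by the total variation between perturbed and unperturbed action distributions, using tools from constrained policy optimization. Its zero-distance case is the closest precursor of our argument under CAP. We do not need that bound, and it does not address the first part of the theorem. \citet{li24} introduced CAP and $\Tc$. Later, \citet{li25} restated the theorem with perturbation sets restricted to states that have the same optimal actions, again deriving existence from the fixed-point theorem. Our proof covers that version too. \citet{han} established non-existence results for multi-agent games, and \citet{kaplowitz} studied equilibria of SA-MDPs with history-dependent policies.

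\textbf{Dynamic programming tools.}
Our ingredients are classical. The telescoping sum is the performance difference identity \citep{kakade}, taken relative to $V^*$. Prefixing one action to a policy is a standard device of discounted dynamic programming \citep{blackwell}. The condition that confusable states share an optimal action is close to the $\pi^*$-irrelevant abstractions of \citet{lwl}. Bellman residual bounds in the supremum norm appear in \citet{williams}, and $L^p$ bounds under bounded transition densities appear in \citet{munos}; Theorem~\ref{thm:stab}(2) is a bound of the latter kind. What we add is that these tools suffice. To our knowledge, the necessity direction of Corollary~\ref{cor:iff} has not been stated before.

\section{Preliminaries}

\textbf{Markov decision process (MDP).}
The state space $\cS\subset\mathbb{R}^d$ is compact, the action space $\cA$ is finite and carries a fixed order, and $\gamma\in[0,1)$. The reward $r$ is bounded, as the $L^\infty$ argument of \citet{li24} also requires. All maps and kernels are Borel. We write $\E_{s,a}$ for expectation over $s'\sim\bP(\cdot|s,a)$.

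Let $\Pi$ be the set of all policies, which may be randomized and history-dependent. For $\pi\in\Pi$, put
\begin{equation}\label{eq:values}
V^\pi(s)=\E^\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],
\qquad
Q^\pi(s,a)=r(s,a)+\gamma\E_{s,a}V^\pi(s').
\end{equation}
We use one classical fact \citep{blackwell}, which is also the starting point of \citet{li24}: the function $Q^*=\sup_{\pi\in\Pi}Q^\pi$ is bounded and Borel, and it satisfies
\begin{equation}\label{eq:bellman}
Q^*(s,a)=r(s,a)+\gamma\E_{s,a}V^*(s'),\qquad\text{where } V^*(s):=\max_a Q^*(s,a).
\end{equation}
The set of optimal actions at $s$ is $A^*(s)=\argmax_a Q^*(s,a)$.

\textbf{State-adversarial MDP (SA-MDP).}
Each state $s$ has a perturbation set $B(s)\subseteq\cS$ containing $s$, for example $B_\epsilon(s)=\{o\in\cS:\|o-s\|\le\epsilon\}$. An adversary is a map $\nu$ with $\nu(s)\in B(s)$. Running $\pi$ on the observations $\nu(s_t)$ defines a policy $\pi\circ\nu\in\Pi$. The adversarial values of $\pi$ are
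\[
\uV^\pi(s)=\inf_\nu V^{\pi\circ\nu}(s),\qquad \uQ^\pi(s,a)=\inf_\nu Q^{\pi\circ\nu}(s,a).
\]
If a strongest adversary $\nu^*(\pi)$ exists, these are $V^{\pi\circ\nu^*(\pi)}$ and $Q^{\pi\circ\nu^*(\pi)}$, but we never need one. A policy $\pi^*$ is an ORP if $\uV^{\pi^*}\ge\uV^\pi$ on $\cS$ for all $\pi\in\Pi$. Then $\uQ^{\pi^*}$ is called the optimal adversarial $Q$ function.

\section{Optimal Adversarial Robustness}

In this section, we recall the assumption and the operator of \citet{li24}, state their theorem, and discuss its scope.

\subsection{Consistency and the CAR Operator}

\begin{assumption}[CAP]
$A^*(o)=A^*(s)$ for all $s\in\cS$ and $o\in B(s)$.
\end{assumption}

The restricted perturbation sets of \citet{li25} satisfy this assumption by construction.

\begin{definition}[CAR Operator]
Given $Q$, let $g:\cS\to\cA$ be a greedy selector, that is, $g(o)\in\argmax_aQ(o,a)$ for all $o$. Set
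\begin{equation}\label{eq:car}
(\Tc Q)(s,a)=r(s,a)+\gamma\E_{s,a}\Big[\min_{o\in B(s')}Q\big(s',g(o)\big)\Big].
\end{equation}
\end{definition}

The original definition writes $\argmax_aQ(o,a)$ for $g(o)$ and treats it as a single action. The selector only records how ties are broken, if there are any.

\subsection{Consistent Optimal Robust Policy}

\begin{theorem}[Relation between $Q^*$ and the Optimal Adversarial $Q$ Function]\label{thm:main}\
\begin{itemize}
\item[(\textbf{1}).] If an ORP $\pi^*$ exists, then $\uQ^{\pi^*}$ is a fixed point of $\Tc$, with any ties broken in favor of an action that $\pi^*$ can play at its first step. In fact, $\uQ^{\pi^*}=Q^*$.
\item[(\textbf{2}).] If CAP holds, then $Q^*$ is a fixed point of $\Tc$ for every greedy selector, and $Q^*$ is the optimal adversarial $Q$ function.
\end{itemize}
\end{theorem}

\begin{corollary}[Existence of ORP]\label{cor:orp}
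Under CAP, let $g(s)$ be the first element of $A^*(s)$. This deterministic stationary policy satisfies $\uV^g=V^*\ge\uV^\pi$ and $\uQ^g=Q^*\ge\uQ^\pi$ everywhere, for every $\pi\in\Pi$.
\end{corollary}

Both fixed-point claims come from a selector $g$ for which
\begin{equation}\label{eq:safe}
g(o)\in A^*(s)\quad\text{whenever } o\in B(s).
\end{equation}
For such a selector, the equation $\Tc Q^*=Q^*$ is just \eqref{eq:bellman}. CAP supplies one directly, and an ORP supplies one through its first action (see Appendix~\ref{app:main}). The same proof therefore gives a converse.

\begin{corollary}[Characterization of ORP]\label{cor:iff}
An ORP exists if and only if some $g:\cS\to\cA$ satisfies \eqref{eq:safe}, and every such $g$ is an ORP. If optimal actions are unique, an ORP exists if and only if CAP holds.
\end{corollary}

\begin{remark}[Scope]
The original wording leaves three points open. Appendix~\ref{app:examples} shows that the other reading of each makes the theorem false.

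\emph{Policy class.} \citet{li24} do not define $\Pi$. Their extended version \citep{li25} includes all non-stationary randomized policies, and we follow it. If only stationary policies compete, part (2) and Corollary~\ref{cor:orp} still hold because $g$ is stationary, but part (1) fails. Part (1) also fails if one assumes only that $\max_\pi\min_\nu Q^{\pi\circ\nu}(s,a)$ exists for each $(s,a)$, which is how Appendix~A.2.1 of \citet{li24} restates it (Example~\ref{ex:one}). The argument given there, which exchanges a maximum with a minimum, is therefore not valid.

\emph{Ties.} Part (1) can fail if ties are broken arbitrarily (Example~\ref{ex:two}).

\emph{Uniqueness.} ``The fixed point'' must mean ``a fixed point'', which is all that the original proof addresses (Example~\ref{ex:three}).
\end{remark}

\section{Policy Robustness under Bellman $p$-error}

We next turn to Theorems~5.1 and~5.3 of \citet{li24}, which concern the norm in which $Q^*$ should be approximated. Norms on $\cS\times\cA$ use Lebesgue measure $\mu$ times counting measure. One motionless MDP gives both negative results. Let $\mathcal M_0$ have
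\[
\cS=[-1,1],\qquad \cA=\{-1,1\},\qquad r(s,a)=as,\qquad s_{t+1}=s_t .
\]
The proofs are in Appendix~\ref{app:p}.

\subsection{Necessity of the $L^\infty$-norm}

Given $Q$ with greedy selector $g$, let
\[
\cS^Q_{sub}=\{s:g(s)\notin A^*(s)\},\qquad
\cS^Q_{adv}=\{s:g(o)\notin A^*(s)\text{ for some }o\in B_\epsilon(s)\}.
\]

\begin{theorem}[Necessity of the $L^\infty$-norm]\label{thm:nec}
In $\mathcal M_0$, let $0<\epsilon\le1$ and $\delta>0$.
\begin{itemize}
\item[(\textbf{1}).] For each $1\le p<\infty$, some $Q$ has $\|Q-Q^*\|_p\le\delta$ and $\mu(\cS^Q_{sub})\le\delta$, but $\mu(\cS^Q_{adv})=\mu(\cS)$.
\item[(\textbf{2}).] If $\sup|Q-Q^*|\le\delta$, then $\mu(\cS^Q_{sub})\le2\delta$ and $|\mu(\cS^Q_{adv})-2\epsilon|\le2\delta$.
\end{itemize}
\end{theorem}

As in the original proof, the bound in (2) is used at every point. An almost-everywhere bound would not suffice, since an adversary can aim at a dense null set.

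\subsection{Stability of the Bellman Equation}

Let $(\TB Q)(s,a)=r(s,a)+\gamma\E_{s,a}\max_bQ(s',b)$. Call $\TB$ \emph{$(L^q,L^p)$-stable} if there are $\delta,K>0$ such that $\|Q-Q^*\|_p\le K\|\TB Q-Q\|_q$ for all $Q\in L^p\cap L^q$ with $\|\TB Q-Q\|_q<\delta$. When the transitions have densities, set $C_{\bP,p}=\sup_{s,a}\|\bP(\cdot|s,a)\|_{L^{p/(p-1)}(\cS)}$. Write $m=|\cA|\mu(\cS)$.

\begin{theorem}[Stability of $\TB$]\label{thm:stab}\
\begin{itemize}
\item[(\textbf{1}).] In $\mathcal M_0$, $\TB$ is not $(L^q,L^p)$-stable for any $1\le q<p\le\infty$.
\item[(\textbf{2}).] In any MDP, if $1\le p\le q\le\infty$ and $C_{\bP,p}<\infty$, then every $Q\in L^p$ satisfies
\[
\|Q-Q^*\|_p\le\Big(1+\frac{\gamma C_{\bP,p}\,m^{1/p}}{1-\gamma}\Big)m^{1/p-1/q}\,\|\TB Q-Q\|_q .
\]
\end{itemize}
\end{theorem}

The original version of (2) assumes $C_{\bP,p}<1/\gamma$ and a lower bound on $p$. Finiteness of $C_{\bP,p}$ is enough.

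\section{Conclusion}

In this paper, we derive the ORP theorem of \citet{li24} directly from the Bellman equation. Under CAP, no adversary can change a consistently chosen greedy policy. In general, a policy can be robustly optimal from every state only if it loses nothing to any adversary. Both arguments concern exact optimality, and we do not address the training of robust networks.

\appendix

\section{Proofs of Optimal Adversarial Robustness}

\subsection{ORP and the Fixed Point}\label{app:main}

\begin{lemma}[Performance Difference]\label{lem:pd}
For every $\pi\in\Pi$ and $s\in\cS$,
\begin{equation}\label{eq:pd}
V^*(s)-V^\pi(s)=\sum_{t\ge0}\gamma^t\,\E^\pi\big[V^*(s_t)-Q^*(s_t,a_t)\,\big|\,s_0=s\big].
\end{equation}
Every term is nonnegative. Hence $V^\pi\le V^*$, with equality if $\pi$ plays only optimal actions.
\end{lemma}

\begin{proof}
By \eqref{eq:bellman}, $Q^*(s_t,a_t)$ has the same expectation as $r(s_t,a_t)+\gamma V^*(s_{t+1})$. After this substitution the $V^*$ terms telescope to $V^*(s)$, since $V^*$ is bounded and $\gamma<1$.
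\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and Corollary~\ref{cor:orp}]
Let $g(s)$ be the first element of $A^*(s)$. By CAP, $g\circ\nu=g$ for every adversary $\nu$. Lemma~\ref{lem:pd} then gives, for every $\pi\in\Pi$ and every $\nu$,
\[
V^{g\circ\nu}=V^*\ge V^{\pi\circ\nu},
\qquad\text{and so}\qquad
Q^{g\circ\nu}=Q^*\ge Q^{\pi\circ\nu}
\]
by \eqref{eq:values} and \eqref{eq:bellman}. Taking infima over $\nu$ proves the corollary. In particular, $g$ is an ORP and $\uQ^g=Q^*$.

For $o\in B(s')$, any $Q^*$-greedy action at $o$ lies in $A^*(o)=A^*(s')$. Thus the bracket in \eqref{eq:car} equals $V^*(s')$ when $Q=Q^*$, and $\Tc Q^*=Q^*$ by \eqref{eq:bellman}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\pi^*$ be an ORP and let $\Delta=\sup_s\big(V^*(s)-\uV^{\pi^*}(s)\big)\in[0,\infty)$. Fix $s$ and $a\in A^*(s)$. Let $\pi$ play $a$ whatever it first observes, and then start $\pi^*$ afresh. For every $\nu$ we have $V^{\pi^*\circ\nu}\ge V^*-\Delta$, so
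\[
V^{\pi\circ\nu}(s)=r(s,a)+\gamma\E_{s,a}V^{\pi^*\circ\nu}(s')\ge Q^*(s,a)-\gamma\Delta=V^*(s)-\gamma\Delta .
\]
Since $\pi^*$ is an ORP, $\uV^{\pi^*}(s)\ge\uV^\pi(s)\ge V^*(s)-\gamma\Delta$. As $s$ was arbitrary, $\Delta\le\gamma\Delta$, so $\Delta=0$. Hence $V^{\pi^*\circ\nu}=V^*$ for every $\nu$, and $\uQ^{\pi^*}=Q^*$.

Now let $g(o)$ be an action (say the first in the order of $\cA$) that $\pi^*$ plays with positive probability when its initial observation is $o$. Given $o\in B(s)$, let $\nu$ send $s$ to $o$ and fix all other states. The left side of \eqref{eq:pd} vanishes for $\pi^*\circ\nu$, so the term $t=0$ vanishes too. This forces $g(o)\in A^*(s)$, which is \eqref{eq:safe}. Taking $o=s$ shows that $g$ is a greedy selector for $Q^*$. With this selector the bracket in \eqref{eq:car} equals $V^*(s')$, and $\Tc Q^*=Q^*$ by \eqref{eq:bellman}.
\end{proof}

This completes the proof of the theorem of \citet{li24} and its corollary. Nothing below is needed for it.

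\begin{proof}[Proof of Corollary~\ref{cor:iff}]
We have just shown that an ORP yields \eqref{eq:safe}. Conversely, under \eqref{eq:safe} each $g\circ\nu$ plays only optimal actions, so $\uV^g=V^*\ge\uV^\pi$ for all $\pi$ by Lemma~\ref{lem:pd}. Finally, \eqref{eq:safe} gives $g(o)\in A^*(o)\cap A^*(s)$ for $o\in B(s)$, which implies CAP when these sets are singletons. CAP yields an ORP by Corollary~\ref{cor:orp}.
\end{proof}

\subsection{Limits of the Statement}\label{app:examples}

In all three examples, $\cS=[0,1]$, $\cA=\{a,b\}$, $\gamma=1/2$ and $B(s)=B_1(s)=\cS$. Put $X=[0,1/2)$ and $Y=[1/2,1]$. A pair lists the values of a function at the actions $a$ and $b$.

\begin{example}[Stationary or Pointwise Optimality]\label{ex:one}
Let every transition lead to the state $1$. Let $r=(0,1)$ on $X$ and $r=(1,0)$ on $Y$. Then $V^*(1)=2$ and $Q^*=r+1$, with no ties. The constant policy $a$ has $Q$ function $r+1$ against every adversary, so $\max_\pi\min_\nu Q^{\pi\circ\nu}=Q^*$.

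This policy is also robustly optimal among stationary policies. It earns $1$ from $X$ and $2$ from $Y$ against every adversary. Against $\nu\equiv1$, a stationary policy with $\pi(b|1)=t$ earns $t+(1-t)=1$ from $X$ and $2(1-t)$ from $Y$.

However, the greedy action on $X$ is $b$, and $Q^*(1,b)=1$. Therefore $\Tc Q^*=r+1/2\ne Q^*$. This does not contradict Theorem~\ref{thm:main}: playing $b$ once and then $a$ forever earns $2$ from $X$, so the constant policy is not an ORP in $\Pi$.
\end{example}

\begin{example}[Arbitrary Tie-breaking]\label{ex:two}
In Example~\ref{ex:one}, change the reward on $X$ to $(0,0)$. Again $Q^*=r+1$. The action $a$ is now optimal everywhere, so the constant policy $a$ is an ORP. If the tie on $X$ is broken in favor of $b$, then $\Tc Q^*=r+1/2\ne Q^*$.
\end{example}

\begin{example}[A Second Fixed Point under CAP]\label{ex:three}
Let $a$ lead to the state $1$, and let $b$ leave the state unchanged. Let $r=(0,1)$ on $X$ and $r=(3,0)$ on $Y$. Then $Q^*=(3,5/2)$ on $X$ and $Q^*=(6,3)$ on $Y$, so CAP holds. For $Q=r$, the greedy selector takes both values. The bracket in \eqref{eq:car} is thus $\min\{r(s',a),r(s',b)\}=0$, and $\Tc r=r\ne Q^*$.
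\end{example}

\section{Proofs of Policy Robustness under Bellman $p$-error}\label{app:p}

In $\mathcal M_0$ we have $Q^*(s,a)=as+\gamma|s|/(1-\gamma)$. For $s\ne0$, the unique optimal action is $\sign s$, and it wins by $2|s|$.

\subsection{Necessity of the $L^\infty$-norm}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
(1) Choose an open dense set $E\subset\cS\setminus\{0\}$ with $\mu(E)\le\min\{\delta,(\delta/2)^p/2\}$, for instance a union of short intervals around the nonzero rationals. Put $Q(s,a)=Q^*(s,-a)$ for $s\in E$, and $Q=Q^*$ elsewhere. Then $\|Q-Q^*\|_p\le2(2\mu(E))^{1/p}\le\delta$ and $\cS^Q_{sub}=E$. Every $s\ne0$ is within $\epsilon$ of a point of $E$ with the same sign, where the greedy action is $-\sign s$. Hence $\cS^Q_{adv}=\cS\setminus\{0\}$.

(2) The greedy action of $Q$ at $o$ is $\sign o$ whenever $|o|>\delta$. Thus $\cS^Q_{sub}\subseteq[-\delta,\delta]$ and $\cS^Q_{adv}\subseteq[-\epsilon-\delta,\epsilon+\delta]$. If $0<|s|<\epsilon-\delta$, then $o=s-\epsilon\sign s$ lies in $B_\epsilon(s)$, has the opposite sign to $s$, and satisfies $|o|>\delta$. So every such $s$ lies in $\cS^Q_{adv}$, which gives the lower bound.
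\end{proof}

\subsection{Stability of the Bellman Equation}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
(1) For $0<\eta\le1$, let $Q(s,a)=Q^*(s,a)+\mathbf 1_{[0,\eta]}(s)$. Then $Q-\TB Q=(1-\gamma)\mathbf 1_{[0,\eta]}$. As $\eta\to0$,
\[
\|\TB Q-Q\|_q=(1-\gamma)(2\eta)^{1/q}\to0,
\qquad
\frac{\|Q-Q^*\|_p}{\|\TB Q-Q\|_q}=\frac{(2\eta)^{1/p-1/q}}{1-\gamma}\to\infty .
\]

(2) Write $C=C_{\bP,p}$. H\"older's inequality gives $\E_{s,a}\max_b|h(s',b)|\le C\|h\|_p$ for every $h$. Split $Q-Q^*=f+v$, where $f=Q-\TB Q$ and $v=\TB Q-\TB Q^*$. Then
\[
|v(s,a)|\le\gamma\,\E_{s,a}\max_b|(Q-Q^*)(s',b)| .
\]
The right side is at most $\gamma C\|Q-Q^*\|_p$, so $v$ is bounded. It is also at most $\gamma C\|f\|_p+\gamma\sup|v|$, so $\sup|v|\le\gamma C\|f\|_p/(1-\gamma)$. The claim follows from $\|Q-Q^*\|_p\le\|f\|_p+m^{1/p}\sup|v|$ and $\|f\|_p\le m^{1/p-1/q}\|f\|_q$.
\end{proof}

\begin{remark}
For $p=q=\infty$ with the pointwise supremum norm, the proof of (2) applies to every transition kernel with $C=1$, whether or not it has a density.
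\end{remark}

\end{document}
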